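# Lower Bounds for Learning Decision Lists from Uniform Positive Examples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning from positive examples, decision lists, relative error, computational sample complexity.

**Abstract.** We study how well *k*-DL, the class of decision lists with terms of size at most $k$, can be learned from uniformly distributed positive examples, when error is measured relative to the size of the concept. Without a time limit, $O(n^k\log n)$ examples suffice for fixed accuracy and confidence. A list with $s$ positive items can also be rewritten in $(k+s)$-CNF, and so learned efficiently from $O(n^{k+s})$ examples. For fixed $k\ge2$ and $s$, we show that this rewriting is optimal in two respects. Unless $NP=RP$, no polynomial-time algorithm can learn these concepts by lists with terms of size less than $k+s$. Under the decision linear assumption of cryptography, no polynomial-time algorithm can lower the exponent $k+s$ in the number of examples, even if it may ask membership queries and output an arbitrary circuit. Under the same assumption 2-DL is not even weakly learnable in this model, whereas 1-DL is polynomially learnable.

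## 1. Introduction

A learner is often shown instances of a concept and nothing else. Valiant (1984) proved that $k$-CNF can be learned from such data. Rivest (1987) enlarged $k$-CNF to the class $k$-DL of decision lists, gave a greedy algorithm that uses examples of both kinds, and asked as his first open problem whether positive examples would be enough.

If the distribution is arbitrary and unknown, the answer is no, even for single clauses (see Kearns, Li, Pitt, & Valiant, 1987). The obstacle is a lack of information: one unseen assignment may be negative and carry much of the probability. If the distribution is known, the answer is yes, since Denis (1998) showed that positive and unlabeled examples suffice. But this guarantee is empty for a rare concept, which is well approximated by the constant **false**.

We therefore take the distribution to be uniform, and require the number of misclassified assignments to be small compared with the number of positive ones. The information is now present: the smallest concept consistent with a modest sample is nearly correct. What remains of Rivest's problem is whether a good hypothesis can be found quickly.

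The closest earlier work is that of De, Diakonikolas, and Servedio (2015). Their learner receives the same data but must output a *sampler* for the concept. They give a polynomial-time algorithm for linear threshold functions, which include 1-DL. They also show, from assumptions about signature schemes, that the task is hard even for monotone 2-CNF. That lower bound concerns producing new instances. It does not apply to recognizing them, since Valiant's algorithm finds an accurate recognizer for any 2-CNF formula. To our knowledge, no computational lower bound was known for finding a recognizer for $k$-DL in this model.

This paper proves two such bounds, both tight. A list with $s$ positive items is a $(k+s)$-CNF formula, so Valiant's algorithm learns it. This seems wasteful, for each positive item adds a literal to the clauses of the hypothesis and multiplies the sample size by $n$. We show that for $k\ge2$ both costs are necessary. The first cannot be avoided unless $NP=RP$ (Theorem 5). The second cannot be avoided, whatever the form of the hypothesis, under the decision linear assumption (Theorem 6). The hard concepts are 2-CNF formulae with one additional clause.

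Under that assumption, then, decision lists exhibit an arbitrarily large polynomial gap between the number of examples that determine a concept and the number an efficient algorithm needs. In Valiant's model, gaps of this kind are known for classes or domains built for the purpose (Decatur, Goldreich, & Ron, 2000; Servedio, 2000; Blanc, Koch, Strassle, & Tan, 2025). They are also known for halfspaces over sparse vectors, under an assumption about random formulae (Daniely, Linial, & Shalev-Shwartz, 2013).

## 2. Definitions

### 2.1 Concepts and decision lists

We identify a Boolean function $f$ on $\{0,1\}^n$ with the set of *points* at which it is true, and write $|f|$ for their number. A *term* is a conjunction of literals, a *clause* is a disjunction of literals, and the *size* of either is its number of literals. A $k$-CNF formula is a conjunction of clauses of size at most $k$.

A *decision list* is a sequence of *items* $(t,v)$, where $t$ is a term and $v\in\{0,1\}$. The last term is **true**. The value of the list at a point is that of the first item whose term is true there. The class $k$-DL consists of the lists whose terms have size at most $k$.

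An item other than the last is *positive* if its value is 1. We let $(k,s)$-DL denote the lists in $k$-DL with at most $s$ positive items. The number of items with value 0 is not restricted. Throughout, $k$ and $s$ are constants.

### 2.2 Positive examples and relative error

A *positive example* of a nonempty concept $f$ is an independent, uniformly distributed point of $f$. A hypothesis $h$ is a Boolean circuit. Its *recall*, *spread*, and *relative error* are, respectively,

$$\frac{|h\cap f|}{|f|},\qquad \frac{|h|}{|f|},\qquad \frac{|h\setminus f|+|f\setminus h|}{|f|}.$$

An algorithm *learns* a class if, for every nonempty concept in the class, it attains relative error at most $\epsilon$ with probability at least $1-\delta$. The class is *polynomially learnable* if this can be done from positive examples in time polynomial in $n$, $1/\epsilon$, and $1/\delta$.

Relative error at most $\epsilon$ implies recall at least $1-\epsilon$ and spread at most $1+\epsilon$. Our lower bounds allow a far larger spread. Those of section 6 also allow *membership queries*, which ask for the value of $f$ at a chosen point, and uniformly distributed negative examples.

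In the lower bounds all parameters other than $n$ are constants. Algorithms may be randomized, and are halted if they exceed their stated resources.

### 2.3 The decision linear assumption

A *bilinear group generator* is a randomized polynomial-time algorithm that, on input $1^\lambda$, produces the following:

- a prime $p$ with $2^\lambda<p<2^{\lambda+1}$;
- groups $G$ and $G'$ of order $p$, and a generator $g$ of $G$;
- a map $e:G\times G\to G'$ with $e(g^a,g^b)=e(g,g)^{ab}$ and $e(g,g)\ne1$.

Group elements have unique encodings of a fixed length. Membership, multiplication, and $e$ are computable in time polynomial in $\lambda$. For a matrix or vector $M$ over $\mathbb Z_p$, we write $[M]$ for the array with entries $g^{M_{ij}}$.

Choose $a_1,a_2$ uniformly from $\mathbb Z_p\setminus\{0\}$ and $b_1,b_2$ uniformly from $\mathbb Z_p$, and put

$$A=\begin{pmatrix}a_1&0&1\\0&a_2&1\\a_1b_1&a_2b_2&b_1+b_2+z\end{pmatrix}.$$

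Then $\det A=a_1a_2z$. In the *singular case* $z=0$, and $A$ has rank 2. In the *invertible case* $z$ is a uniform nonzero element.

The *decision linear assumption* of Boneh, Boyen, and Shacham (2004) says that, for some generator, every randomized polynomial-time algorithm that is given the groups and $[A]$ has negligible advantage in distinguishing the two cases. We need only that the advantage is $o(1)$.

## 3. Relationship of decision lists to CNF formulae

### 3.1 Positive items and clause size

The first part of the next theorem is the familiar argument that $k$-term-DNF lies in $k$-CNF (Pitt & Valiant, 1988).

**Theorem 1** *Every concept in $(k,s)$-DL is in $(k+s)$-CNF. If $k\ge2$, the conjunction of a 2-CNF formula with one clause of size $k+s$ is in $(k,s)$-DL.*

**Proof:** Suppose a list rejects a point $x$. Take the variables of the term that decides $x$, together with the variable of one false literal from each earlier positive item. Every point that agrees with $x$ on these at most $k+s$ variables is also rejected. This proves the first statement.

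For the second, let the long clause be $\bar\ell_1\vee\dots\vee\bar\ell_{k+s}$. Begin with an item $(t,0)$ for each clause of the 2-CNF formula, where $t$ is the negation of the clause. Continue with

$$(\bar\ell_1,1),\ \dots,\ (\bar\ell_s,1),\ (\ell_{s+1}\cdots\ell_{s+k},0),\ (\mathbf{true},1).\qquad\blacksquare$$

### 3.2 Weighting assignments with 2-CNF formulae

We use a standard device for making chosen solutions dominate a count (see Jerrum, Valiant, & Vazirani, 1986; De et al., 2015).

To *attach $L$ pads* to a term $t$ is to introduce $L$ new variables $z$, with a clause $\bar z\vee\ell$ for each of them and each literal $\ell$ of $t$. The pads are free when $t$ is true, and must be 0 otherwise.

To *enforce* a 3-CNF formula $\Psi$ *with strength $L$*, take each clause of $\Psi$ and each assignment to that clause's variables that satisfies it. Regard the assignment as a term, and attach $L$ pads to it. The clauses of $\Psi$ itself are not included, so the result is in 2-CNF.

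**Lemma 1** *If $\Psi$ has $b$ clauses, enforcing it uses at most $7bL$ pads. An assignment to the variables of $\Psi$ has exactly $2^{bL}$ extensions to the pads if it satisfies $\Psi$, and at most $2^{(b-1)L}$ otherwise.*

**Proof:** Exactly one of the terms belonging to a satisfied clause is true. None of those belonging to a violated clause is true. ■

## 4. Learnability from positive examples

This section gives the elementary upper bounds against which our results are measured. We use a theorem of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987), applied to the uniform distribution on $f$. It says that for a finite class $F$, given at least $(\ln|F|+\ln(1/\delta))/\epsilon$ positive examples, with probability at least $1-\delta$ every member of $F$ containing them all has recall at least $1-\epsilon$.

### 4.1 Few examples suffice

**Theorem 2** *With no limit on time, $k$-DL can be learned from $O((n^k\log n+\log(1/\delta))/\epsilon)$ positive examples, with hypotheses in $k$-DL.*

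**Proof:** There are $O(n^k)$ terms, so the class has $2^{O(n^k\log n)}$ concepts. Among those that contain all the examples, output one, $h$, with fewest points. With probability at least $1-\delta$ we have $|f\setminus h|\le\epsilon|f|/2$. Since $|h|\le|f|$, we also have $|h\setminus f|\le|f\setminus h|$. ■

### 4.2 Lists with few positive items are polynomially learnable

**Theorem 3** *The class $(k,s)$-DL is polynomially learnable from $O((n^{k+s}+\log(1/\delta))/\epsilon)$ positive examples, with hypotheses in $(k+s)$-DL.*

**Proof:** Following Valiant (1984), let $h$ be the conjunction of all clauses of size at most $k+s$ that hold on every example. It can be written as a list in $(k+s)$-DL. By Theorem 1, $h\subseteq f$. There are $2^{O(n^{k+s})}$ such conjunctions, so the recall is at least $1-\epsilon$ with probability at least $1-\delta$. ■

### 4.3 1-DL is polynomially learnable

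For $k=1$ no restriction on the positive items is needed. This is to be expected from the work of De et al. (2015), but there is a direct greedy proof.

**Theorem 4** *The class 1-DL is polynomially learnable, with hypotheses in 1-DL.*

**Proof:** Let $\theta=\epsilon/(2n+1)$, and draw $O((n+\log(1/\delta))/\theta^2)$ examples. By Hoeffding's inequality, with probability at least $1-\delta$ the frequency of each of the $3^n$ satisfiable terms $t$ is within $\theta$ of $|f\cap t|/|f|$.

Start with $t=\mathbf{true}$ and repeat the following steps $n$ times. Here $\ell$ ranges over the literals whose variables do not occur in $t$.

1. If for some $\ell$ no example satisfies $t\ell$, output the item $(\ell,0)$.
2. Otherwise, choose $\ell$ so that $t\ell$ is satisfied by the most examples, and output $(\ell,1)$.
3. Replace $t$ by $t\bar\ell$.

One point remains. Give the last item the value 1 if this point is an example, and 0 otherwise.

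The last item, and each item from step 1, misclassifies at most $\theta|f|$ points. Consider step 2. The restriction of $f$ to $t$ is in 1-DL, so $f$ is constant on $t\ell'$ for some available literal $\ell'$. The constant is 1, since an example satisfies $t\ell'$. Hence

$$|f\cap t\ell|\ge|f\cap t\ell'|-2\theta|f|=|t\ell|-2\theta|f|,$$

and the item misclassifies at most $2\theta|f|$ points. The total is at most $\epsilon|f|$. ■

## 5. The terms cannot be made smaller

**Theorem 5** *Let $k\ge2$ and $s\ge1$. There is an $\epsilon>0$ such that the following holds for all $\beta,\delta\in(0,1)$. Suppose that a polynomial-time algorithm, given positive examples of any nonempty concept in $(k,s)$-DL, outputs with probability at least $1-\delta$ a list in $(k+s-1)$-DL of recall at least $1-\epsilon$ and spread at most $2^{n^\beta}$. Then $NP=RP$.*

In particular, for $k\ge 2$ it is hard to learn $k$-DL with hypotheses in $k$-DL, even when the target has one positive item. Throughout this section we put

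$$r=k+s,\qquad K=r-1,\qquad \epsilon_0=(686r)^{-K}.$$

### 5.1 A chain of switches

Let $\varphi$ be a CNF formula in which each clause has three literal positions, repetitions being allowed. We define a 3-CNF formula $\Psi$ on the following *core* variables: an assignment $w$ to the variables of $\varphi$; vectors $q^0,\dots,q^r$, each with one bit for every position of $\varphi$; and *switches* $x_1,\dots,x_r$. It expresses three conditions, bit by bit:

- $q^0$ gives each position the value of its literal under $w$;
- if $x_i=1$, then $q^{i-1}=q^i$;
- $q^r$ gives the value 1 to at least one position in each clause.

No clause of $\Psi$ contains two switches.

The *gadget* for $\varphi$ is the 2-CNF formula obtained by enforcing $\Psi$ with strength $2L$ and attaching $L$ pads to each switch. A solution of the gadget is *standard* if its core satisfies $\Psi$ with exactly one switch off. It is *full* if its core satisfies $\Psi$ with all switches on. Full solutions exist if and only if $\varphi$ is satisfiable.

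By Lemma 1, all standard cores have the same number $W$ of extensions to the pads. A full core has $2^LW$ extensions, and every other core has at most $2^{-L}W$.

Now conjoin several gadgets on disjoint sets of variables. Let $S$ be the set of points that are standard in every gadget.

**Lemma 2** *A uniform point of $S$ can be generated in polynomial time. Moreover, let $t$ be a term of size at most $K$.*

*(a) If $t$ is true somewhere on $S$, it is true on at least $\epsilon_0|S|$ points of $S$.*

*(b) If $t$ is true at a point that is full in one gadget and standard in the others, it is true somewhere on $S$.*

**Proof:** In each gadget choose, independently and uniformly, the index $i$ of the switch that is off, the bits of $w$, one of the seven nonzero patterns for each clause of $\varphi$, and a coin for each pad. Then $w$ determines $q^0,\dots,q^{i-1}$, and the patterns determine $q^i,\dots,q^r$. A pad equals its coin if its term is true, and 0 otherwise. This generates a uniform point of $S$.

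For (a), fix choices that make $t$ true. The value of any one variable is preserved if we retain the index $i$ of its gadget, at most three bits or patterns, and at most one coin. Thus $t$ is true with probability at least $(r\cdot7^3\cdot2)^{-K}=\epsilon_0$.

For (b), say that a variable *involves* a switch if it is that switch, or is a pad whose term mentions that switch. No variable involves two switches. Since $K<r$, the full gadget has a switch that no variable of $t$ involves. Set every variable involving this switch to 0. The resulting point is in $S$ and still satisfies $t$. ■

### 5.2 Proof of Theorem 5

Take $\epsilon=\epsilon_0/3$. Valiant and Vazirani (1986) showed that $NP=RP$ if a randomized polynomial-time algorithm can find the satisfying assignment of every 3-CNF formula that has exactly one. Let $\varphi$ be such a formula, of large length $N$.

We maintain at most $KN$ prefixes of assignments, one of which is correct. In each round we extend every prefix by one bit in both ways. For each new prefix we form a formula $\varphi_i$ by adding to $\varphi$ clauses that fix the prefix. Exactly one of these at most $2KN$ formulae, say $\varphi_j$, is satisfiable. We must cut their number back to $KN$ without losing $\varphi_j$.

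Let $C$ be the conjunction of their gadgets, and let $a$ bound the number of core variables in a gadget. The number $n$ of variables of $C$ is at most $L$ times a fixed polynomial in $N$. Since $\beta<1$, we can take $L$ to be a power of $N$ so large that

$$L\ge a+N+n^\beta.\tag{1}$$

Let $f$ be $C$ together with the clause saying that some switch of gadget $j$ is off. By Theorem 1, $f$ is in $(k,s)$-DL.

No point of $f$ is full in any gadget. In each gadget, the solutions that are neither standard nor full number at most $2^{a-L}W\le2^{-N}W$. Hence

$$S\subseteq f,\qquad |f|\le(1+2^{-N})^{2KN}|S|\le2|S|.\tag{2}$$

Thus, without knowing $j$, we can give the learner uniform points of $S$ as its examples. This changes its probability of success by $o(1)$.

Suppose it succeeds, with a list $h$. Let $(t,v)$ be the first item of $h$ whose term is true somewhere on $S$. If $v=0$, then by Lemma 2(a) the list rejects at least $\epsilon_0|S|>\epsilon|f|$ points of $f$. So $v=1$.

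We claim that $t$ mentions a variable of gadget $j$. Suppose not, and consider the points that are full in gadget $j$, standard in the others, and satisfy $t$. By Lemma 2(b), no earlier term is true at such a point, so $h$ accepts them all. Gadget $j$ has at least $2^{L-a}$ times as many full solutions as standard ones. By Lemma 2(a), (1), and (2),

$$|h|\ge\epsilon_02^{L-a}|S|\ge\epsilon_02^{N-1}2^{n^\beta}|f|>2^{n^\beta}|f|.$$

This contradicts the bound on the spread, and proves the claim.

To find $t$, draw $N$ fresh points of $S$ and take the first term of $h$ that is true at one of them. This fails with probability at most $(1-\epsilon_0)^N$. One run of the learner therefore names at most $K$ gadgets, and gadget $j$ is among them with probability at least $1-\delta-o(1)$.

Make $N$ independent runs and keep the prefixes named. The correct prefix is lost with probability $2^{-\Omega(N)}$. After at most $N$ rounds we have complete assignments, which we test. ■

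## 6. The sample cannot be made smaller

We now allow arbitrary hypotheses.

**Theorem 6** *Suppose the decision linear assumption holds. Let $k\ge2$ and $s\ge0$, and let $\alpha,\beta,\epsilon,\delta$ be positive constants with $\alpha+\beta<1$ and $\epsilon+\delta<1$. Then no polynomial-time algorithm has both of the following properties for every nonempty concept in $(k,s)$-DL:*

- *it uses at most $n^{\alpha(k+s)}$ positive examples and membership queries in all, along with any number of negative examples;*
- *with probability at least $1-\delta$, it outputs a circuit of recall at least $1-\epsilon$ and spread at most $2^{n^\beta}$.*

Since $\alpha$ may be arbitrarily close to 1, the exponent in Theorem 3 is optimal under this assumption.

We shall build a 2-CNF formula whose solutions carry tags. One hidden tag has vastly more solutions than all the others together, and the target uses a long clause to exclude it. An efficient learner cannot tell this tag from the other tags it has not seen. It must therefore reject most of them or risk accepting the hidden one. In effect, the formula conceals inside the uniform distribution the unknown distribution of the classical lower bound for clauses.

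The algebra used to hide the tag comes from cryptography. It is the technique of Boneh and Boyen (2004), in the matrix form of Agrawal, Boneh, and Boyen (2010). A hidden branch on which a function loses information is an idea of Peikert and Waters (2008).

### 6.1 Equations with hidden tags

We describe the construction with $d$ hidden tags. Theorem 6 needs only $d=1$.

Fix an integer $r\ge1$, a power of two $d$, and constants $\alpha,\beta>0$ with $\alpha+\beta<1$. By increasing $\beta$ slightly we may assume it is rational. Choose a rational $\gamma$ with $\alpha<\gamma<1-\beta$. Let $\lambda$ be large, and let $n=\lambda^E$ for an integer constant $E$ chosen below. Put $T=\lceil n^\beta\rceil$, and let $\nu$ be the least power of two that is at least $n^\gamma$.

A *tag* is a tuple $y=(y_0,\dots,y_r)$ of integers with $0\le y_0<d$ and $0\le y_i<\nu$ for $i\ge1$. Its *class* is $y_0$, and its *number* is

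$$\hat y=\sum_{i=1}^r y_i\nu^{i-1}<\nu^r<p.$$

For each class $c$, choose $\mu_c$ uniformly from $\{0,\dots,\nu^r-1\}$. The tag with class $c$ and number $\mu_c$ is *hidden*.

Let $A$ be as in section 2.3. For each class $c$ and each $j=1,\dots,T$, choose a uniform $3\times3$ matrix $R_{c,j}$ over $\mathbb Z_p$. All these choices are independent. Put

$$B_{c,j}=AR_{c,j}-\mu_cI.$$

For a tag $y$ of class $c$, let $V(y,j)$ be the set of pairs $(u,v)\in\mathbb Z_p^3\times\mathbb Z_p^3$ such that

$$Au+(B_{c,j}+\hat yI)v=0.\tag{3}$$

Equivalently,

$$A(u+R_{c,j}v)+(\hat y-\mu_c)v=0.\tag{4}$$

We write $B$, $R$, and $\mu$ for the whole families. Note that $[B]$ can be computed from $[A]$, $R$, and $\mu$, and that the sets $V(y,j)$ depend only on $A$ and $B$.

**Lemma 3**

*(a) If $y$ is not hidden, then $|V(y,j)|=p^3$. Given $[A]$, $R$, and $\mu$, one can efficiently generate $([u],[v])$ for a uniform pair in this set.*

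*(b) If $y$ is hidden, then $|V(y,j)|$ is $p^3$ in the invertible case and $p^4$ in the singular case.*

*(c) Choose independent uniform vectors $v_{c,j}$. Conditional on $A$, $B$, and $\mu$, the pairs $(-R_{c,j}v_{c,j},\,v_{c,j})$ are independent. In the invertible case each is uniform on $V(y,j)$, where $y$ is the hidden tag of class $c$. In the singular case each is within statistical distance $p^{-3}$ of uniform on that set.*

*(d) In the invertible case, $(A,B)$ is independent of $\mu$.*

**Proof:** If $\hat y\ne\mu_c$, the solutions of (4) correspond bijectively to the vectors $w\in\mathbb Z_p^3$, by

$$v=-(\hat y-\mu_c)^{-1}Aw,\qquad u=w-R_{c,j}v.$$

For known $w$ these expressions are affine in $A$, so they can be evaluated in the exponent. This proves (a). If $\hat y=\mu_c$, equation (4) says that $u+R_{c,j}v\in\ker A$, which proves (b).

For (c), the matrices $R_{c,j}$ are conditionally independent, and each is uniform among the solutions of $AR_{c,j}=B_{c,j}+\mu_cI$. The invertible case is immediate. In the singular case, let $\kappa$ span $\ker A$. Then $R_{c,j}$ is a fixed solution plus $\kappa\xi^{\mathsf T}$, where $\xi$ is uniform. For each $v\ne0$ the scalar $\xi^{\mathsf T}v$ is uniform, so $-R_{c,j}v$ is uniform among the $p$ vectors $u$ that solve (3). The value $v=0$ has probability $p^{-3}$.

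For (d), when $A$ is invertible the family $B$ is uniform, whatever the values of $A$ and $\mu$. ■

### 6.2 The target concepts

From $[A]$ and $[B]$ alone we construct a 2-CNF formula $C$. Its variables are the bits of a tag $y$, together with the following.

*Blocks.* For each $j$, take a circuit that reads $y$ and six strings, and accepts if the strings encode a pair $([u],[v])$ satisfying (3). Each row of (3) can be tested with six evaluations of $e$, so the circuit has size polynomial in $\lambda$. Introducing a variable for each gate gives a 3-CNF formula $\Psi_j$ whose solutions with tag $y$ correspond bijectively to $V(y,j)$. The formulae $\Psi_j$ share only the tag. Let $a$ bound the number of other variables in each, and enforce each with strength $a+\lambda$.

*Selectors.* For each $i=0,\dots,r$ and each possible value $m$ of $y_i$, introduce a *selector* $x_{i,m}$. Add clauses of size two saying that if this selector is on, each bit of $y_i$ agrees with $m$. Attach to every selector

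$$L=(T+1)(\lambda+1)+r+1$$

pads. At a point of $C$ with tag $y$, only the $r+1$ selectors $x_{i,y_i}$ can be on.

For large $\lambda$ this uses at most $\nu T\lambda^{E_0}$ variables, where $E_0$ does not depend on $E$. Choose $E$ so that $E(1-\gamma-\beta)>E_0$. There are then at most $n$ variables. We add further variables, forced to be 0, to make exactly $n$.

A point of $C$ is *regular* if it satisfies every $\Psi_j$ and has $r+1$ selectors on. A *target* is a concept $f\subseteq C$ such that

- every point of $C\setminus f$ has a hidden tag, and
- no point of $f$ has both a hidden tag and $r+1$ selectors on.

The regular points of a target are therefore exactly the regular points whose tags are not hidden.

**Lemma 4** *Each tag $y$, together with one pair from each set $V(y,j)$, extends to the same number $W$ of regular points. For every target $f$, the fraction of its points that are not regular is at most $6T2^{-\lambda}$. Moreover,*

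$$|f|\le2d\nu^rWp^{3T}\qquad\text{and}\qquad|f|\le2^{n-L}.$$

**Proof:** Fix a tag $y$. By Lemma 1, each solution of $\Psi_j$ has a number $W_j$ of extensions to the pads of block $j$ that does not depend on the solution. The first statement follows, with $W=2^{(r+1)L}\prod_jW_j$.

The assignments to block $j$ that violate $\Psi_j$ have at most $2^a2^{-(a+\lambda)}W_j=2^{-\lambda}W_j$ extensions in all. Put $N_y=\prod_j|V(y,j)|$. The number of points of $C$ with tag $y$ and $r+1$ selectors on is thus at most

$$(1+2^{-\lambda})^TWN_y\le(1+2T2^{-\lambda})WN_y\le2WN_y,$$

and $WN_y$ of them are regular. These points belong to $f$ only if $y$ is not hidden, in which case $N_y=p^{3T}$.

The selectors and their pads have $(2^L+1)^{r+1}$ settings. Of these, $2^{(r+1)L}$ have $r+1$ selectors on, and at most $2^{r+1}2^{rL}$ have fewer. Since $N_y\le p^{4T}$ and $p<2^{\lambda+1}$, the number of points of $C$ with tag $y$ and fewer than $r+1$ selectors on is at most

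$$2^{r+1-L}\cdot2Wp^{4T}\le2^{-\lambda}Wp^{3T}.$$

So every tag contributes at most $(2T+1)2^{-\lambda}Wp^{3T}$ irregular points to $f$. At least half of the $d\nu^r$ tags are not hidden, and each of those contributes $Wp^{3T}$ regular points. This gives the bound on the irregular fraction and the first bound on $|f|$.

Finally, for every tag there is a selector that must be off, and its $L$ pads must be 0. Hence $|C|\le2^{n-L}$. ■

### 6.3 The hidden tags cannot be avoided

Fix any polynomial-time rule that produces a target from $C$ and the hidden tags. Call a hypothesis *$\rho$-good* if it has recall at least $\rho$ and spread at most $2^{n^\beta}$.

**Lemma 5** *Suppose the decision linear assumption holds, and let $0<\rho<1$. Run a polynomial-time learner on the random target of the singular case. Allow it at most $n^{\alpha r}$ positive examples and membership queries in all, and any number of negative examples. The probability $\pi$ that its hypothesis is $\rho$-good is at most $(1-\rho)^d+o(1)$.*

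**Proof:** Fix $\eta$ with $0<\eta<\rho/2$, and an integer $J$ with $\exp(-2J\eta^2)\le\eta$. We try to distinguish the two cases of section 2.3 by the following polynomial-time procedure, whose input is $[A]$.

1. Choose $R$ and $\mu$, and construct $C$ and the target $f$.
2. Run the learner to obtain $h$. As positive examples, supply uniform regular points of $f$. (Choose a tag that is not hidden, apply Lemma 3(a), evaluate the gates, and choose the free pads at random.) As negative examples, supply uniform points of $\{0,1\}^n$. Answer membership queries by evaluating $f$.
3. Draw $J$ more uniform regular points of $f$, the *test points*.
4. For each class, form a regular point with the hidden tag of that class, using the pairs of Lemma 3(c) and random free pads. These are the $d$ *challenges*.
5. Answer "singular" if $h$ accepts at least $(\rho-\eta)J$ test points and rejects every challenge.

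*The singular case.* By Lemma 4, the examples and test points are jointly within statistical distance $o(1)$ of true examples. So $h$ is $\rho$-good with probability at least $\pi-o(1)$. By Hoeffding's inequality, a $\rho$-good hypothesis accepts too few test points with probability at most $\eta+o(1)$.

Given $A$, $B$, and $\mu$, the distribution of what the learner sees does not depend on $R$. Thus $h$ is conditionally independent of $R$. By Lemma 3(c), even given $h$, each challenge is within distance $Tp^{-3}$ of uniform on the $Wp^{4T}$ regular points with its tag. By Lemma 4, the fraction of these points that a $\rho$-good hypothesis accepts is at most

$$\frac{2^{n^\beta}|f|}{Wp^{4T}}\le2d\nu^r\left(\frac2p\right)^T=o(1).$$

Therefore

$$\Pr[\text{“singular”}]\ge\pi-\eta-o(1).\tag{5}$$

*The invertible case.* Now every tag has the same number of regular points. Consider an *ideal run*, in which the positive examples and test points are uniform among all regular points of $C$, and membership queries are answered by $C$. By Lemma 3(d), the formula $C$ and everything in steps 2 and 3 of the ideal run are jointly independent of $\mu$.

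Each positive example, test point, or query of the ideal run therefore has a hidden tag with probability $\nu^{-r}$. We can couple the real and ideal runs so that they agree unless this happens. Indeed, the real run merely redraws examples with hidden tags, and $f$ agrees with $C$ on all other tags. The runs thus differ with probability at most

$$(n^{\alpha r}+J)\nu^{-r}=o(1).$$

In the ideal run, let $q_c$ be the fraction of the regular points of class $c$ that $h$ accepts, and let $q$ be the average of the $q_c$. If $q<\rho-2\eta$, then $h$ accepts enough test points with probability at most $\eta$.

Suppose instead that $q\ge\rho-2\eta$. Given $A$, $B$, and $h$, the numbers $\mu_c$ are still independent and uniform. By Lemma 3(c), the challenges are then independent, and each is uniform among the regular points of its class. By the inequality of arithmetic and geometric means, they are all rejected with probability

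$$\prod_c(1-q_c)\le(1-q)^d\le(1-\rho+2\eta)^d.$$

So in the invertible case

$$\Pr[\text{“singular”}]\le(1-\rho+2\eta)^d+\eta+o(1).\tag{6}$$

By assumption, the probabilities in (5) and (6) differ by $o(1)$. Hence $\pi\le(1-\rho+2\eta)^d+2\eta+o(1)$. Since $\eta$ can be arbitrarily small, the lemma follows. ■

**Proof of Theorem 6:** Take $r=k+s$ and $d=1$. If $y$ is the hidden tag, let

$$f=C\wedge(\bar x_{1,y_1}\vee\dots\vee\bar x_{r,y_r}).$$

This is a target, and it is in $(k,s)$-DL by Theorem 1. An algorithm with the stated properties would give $\pi\ge1-\delta$ in Lemma 5, with $\rho=1-\epsilon$. But the lemma gives $\pi\le\epsilon+o(1)$, and $\epsilon<1-\delta$. ■

### 6.4 Variations and extensions

The proof is unchanged if the learner is handed the formula $C$, so that only one clause is unknown. Such a learner could discard a random fraction $\epsilon$ of the values of $y_1$, and so remove the hidden tag with probability about $\epsilon$. This explains the condition $\epsilon+\delta<1$. With more hidden tags, the condition disappears.

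**Theorem 7** *Suppose the decision linear assumption holds, and let $\rho,\beta\in(0,1)$. No polynomial-time algorithm can, for every nonempty concept in 2-DL, output with probability at least $\rho$ a circuit of recall at least $\rho$ and spread at most $2^{n^\beta}$. This holds even if it may use positive examples, negative examples, and membership queries.*

**Proof:** Suppose there is such an algorithm. Choose $\alpha$ with $0<\alpha<1-\beta$, and then $r$ so that $n^{\alpha r}$ exceeds its running time. Choose a power of two $d$ with $(1-\rho)^d<\rho$.

Write $y^c$ for the hidden tag of class $c$. Form the list consisting of the following items, in order:

- an item $(t,0)$ for the negation $t$ of each clause of $C$;
- the items $(x_{0,c}\,\bar x_{i,y^c_i},\,1)$ for all classes $c$ and all $i=1,\dots,r$;
- the items $(x_{0,c},0)$ for all classes $c$;
- the item $(\mathbf{true},1)$.

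This list is in 2-DL. It accepts exactly the points of $C$ that do not have both a hidden tag and $r+1$ selectors on. It is therefore a target, and Lemma 5 gives a contradiction. ■

A list $(t_1,v_1),(t_2,v_2),\dots$ accepts exactly the points at which $\sum_i(2v_i-1)2^{-i}t_i$ is positive. So Theorem 7 also applies to quadratic threshold functions. For that class De et al. (2015) showed that a sampler is hard to find. Under our assumption, even a very crude recognizer is hard to find.

## 7. Open problems

**Problem 1:** *Does Theorem 7 follow from the existence of one-way functions?* Our proof uses algebraic structure both to control the number of solutions with each tag and to generate them uniformly.

**Problem 2:** *Is the condition $\alpha+\beta<1$ in Theorem 6 necessary?* It arises because each selector has its own pads. We do not know whether an efficient algorithm can trade examples for spread at this rate.

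**Problem 3:** *Does Theorem 5 hold for every $\epsilon<1$?* Our reduction inspects only one item of the hypothesis, and so needs a small $\epsilon$.

## 8. Conclusions

We have examined the cost of learning decision lists to small relative error from uniform positive examples. A sample of size $O(n^k\log n)$ contains the necessary information, and for $k=1$ a greedy algorithm learns in polynomial time.

For $k\ge2$, the cost to an efficient learner is governed by the number $s$ of positive items. If it outputs a list, it needs terms of size $k+s$, unless $NP=RP$. Whatever it outputs, the exponent of its sample size is at least $k+s$, under the decision linear assumption. Rewriting the list as a CNF formula and applying Valiant's algorithm attains both bounds.
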